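# Low-Degree Lower Bounds for Multi-Linear Sufficient Dimension Reduction with Gaussian Tensor-Valued Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the multi-linear normal inverse regression model of Kapla and Bura (2025) for tensors of order $r\ge3$, with standard normal tensor-valued responses, Gaussian reduction matrices and white noise. We prove lower bounds on the signal needed by estimators that are low-degree polynomials in the predictors and arbitrary functions of the responses. Suppose that all modes have the same dimensions, that every mode is reduced by a diverging factor, and that the sample size $n$ is at least polylogarithmic. Then spectral estimators match the bounds up to logarithmic factors, while constrained maximum likelihood is consistent at a polynomially weaker signal. In this setting, for a reduction of dimension $q$, the responses lower the low-degree threshold for the reduction subspace only when $n$ exceeds $q^{1-2/r}$. The reduction matrix has a separate threshold, which can be polynomially higher and persists when the subspace is known. The computational lower bounds concern polynomial estimators, not all polynomial-time algorithms.

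## 1 Introduction

Sufficient dimension reduction (SDR) replaces a predictor by a smaller statistic that carries the same information about the response. For tensor-valued predictors the reduction is usually sought mode by mode, as in Ding and Cook (2015). Kapla and Bura (2025) derive such a reduction from a generalized multi-linear model (GMLM), whose normal case is a tensor-on-tensor regression of the kind studied by Hoff (2015). They prove consistency of maximum likelihood in fixed dimensions. They also propose a fast algorithm, and point out that it can be used when the dimension of the reduction is larger than the sample size. We ask how much of the statistical performance of maximum likelihood a fast method can retain in that regime.

Gaps between statistical and computational limits are well known for tensors. Montanari and Richard (2014) studied a rank-one tensor in noise. Zhang and Xia (2018) treated low multi-linear rank, with a computational lower bound derived from the rank-one case. Lebeau et al. (2025) analyzed higher-order principal component analysis (HOPCA) precisely at fixed rank. Luo and Zhang (2024) gave low-degree evidence for a gap in tensor regression with a low-rank coefficient. Low-degree lower bounds for estimation were developed by Schramm and Wein (2022), and applied to tensor PCA by Kunisky et al. (2024) and Fu and Sohn (2026).

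These results do not answer the question for the GMLM. There the mean tensors have growing multi-linear rank, and their cores are *observed*, being known functions of the responses. A Kronecker product is a rearranged rank-one tensor (Van Loan and Pitsianis, 1993), so one might expect the threshold of rank-one tensor PCA. This is correct only when the sample is large enough.

Let the predictor have $r$ modes of dimension $m$, each reduced to dimension $d$. Write $p=m^r$ and $q=d^r$, and let $S$ be the expected total squared norm of the signal in the sample. Table 1 gives the values of $S$ at which estimation becomes possible.

| Target | Responses | Unrestricted estimators | Low-degree and spectral estimators |
|---|---|---|---|
| Subspace | not used | at least $\sqrt{nq\,md}$ | $d\sqrt{np}$ |
| Subspace | used | $md$ | $S_{\rm sub}=\min\{\sqrt{pq},\,d\sqrt{np}\}$ |
| Reduction matrix | used | $md$ | $S_{\rm mat}=\max\{q,\,S_{\rm sub}\}$ |

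*Table 1: Thresholds in model (1) for $r\ge3$, $d=o(m)$ and $n\gg\log^2(mn)$. Below the entries of the last column, polynomials of polylogarithmic degree fail. Above them, spectral estimators succeed. Both statements hold up to logarithmic factors.*

The paper contributes (i) a lower bound for the subspace that allows unrestricted use of the responses, (ii) a second lower bound for the reduction matrix that holds even when the subspace is given, (iii) polynomial-time estimators that match both bounds in the setting of Table 1, and (iv) the corresponding statistical threshold. The lower bounds (i) and (ii) hold for unequal mode dimensions as well.

As an illustration, take $r=3$, $d=m^{0.9}$ and $n=m^{0.2}$.

- Maximum likelihood recovers the reduction matrix once $S\gg m^{1.9}$.
- Without the responses, no method recovers the subspace while $S\ll m^{2.4}$. The responses therefore have real statistical value.
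- Low-degree estimators cannot use this value. They fail below $m^{2.5}$, which is where HOPCA succeeds without looking at the responses.
- Between $m^{2.5}$ and $m^{2.7}$ the subspace is easy to find, but low-degree estimators are still uncorrelated with the reduction matrix.
- Above $m^{2.7}$ the matrix can be estimated in polynomial time. Rank-one tensor PCA would suggest $\sqrt{pq}=m^{2.85}$.

Section 2 fixes notation and Section 3 defines the problem. Section 4 states the lower bounds, Section 5 the matching estimators, and Section 6 the statistical threshold. Section 7 discusses the scope of the results. All proofs are in Appendix A.

## 2 Notation

Calligraphic letters denote tensors. We write $\mathcal A_{(k)}$ for the $k$-mode unfolding and $\mathcal A\times\{\alpha_1,\dots,\alpha_r\}$ for multi-linear multiplication, so that
$$\operatorname{vec}(\mathcal A\times\{\alpha_1,\dots,\alpha_r\})=(\alpha_r\otimes\cdots\otimes\alpha_1)\operatorname{vec}\mathcal A.$$
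The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$. The symbol $\|\cdot\|$ is the operator norm of a matrix and the Euclidean norm of a vector. We put $[t]=\{1,\dots,t\}$.

The order $r\ge3$ is fixed, and constants $C$ depend only on $r$. The mode dimensions satisfy $1\le q_k\le p_k$, and
$$p=\prod_kp_k,\qquad q=\prod_kq_k,\qquad q_*=\min_kq_k.$$
The format is *balanced* if $p_k=m$ and $q_k=d$ for all $k$. We write $a\ll b$ for $a/b\to0$.

## 3 Problem Formulation

The responses $\mathcal F_1,\dots,\mathcal F_n$ are $q_1\times\cdots\times q_r$ tensors, and the predictors are
$$\mathcal X_i=s\,\mathcal F_i\times\{\alpha_1,\dots,\alpha_r\}+\mathcal Z_i,\qquad i\in[n].\tag{1}$$
Here $s>0$, the entries of $\mathcal F_i$ and $\mathcal Z_i$ are $\mathcal N(0,1)$, and the entries of $\alpha_k\in\mathbb R^{p_k\times q_k}$ are $\mathcal N(0,1/p_k)$. All entries are independent. We observe the pairs $(\mathcal X_i,\mathcal F_i)$.

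Let $x_i,y_i,z_i$ be the vectorizations of $\mathcal X_i,\mathcal F_i,\mathcal Z_i$, and put $A=\alpha_r\otimes\cdots\otimes\alpha_1$. Then $x_i=sAy_i+z_i$ and $\mathbb E\|A\|_F^2=q$. The total signal is
$$S=\mathbb E\sum_i\|sAy_i\|^2=ns^2q.$$

Given the $\alpha_k$, model (1) is the multi-linear normal GMLM with zero intercept, $\Omega_k=I$ and reduction matrix $B=sA$. A lower bound in (1) therefore also applies when the intercept and the $\Omega_k$ have to be estimated.

We consider two targets. The first is the normalized *reduction matrix* $A$. The second is $H_k=\alpha_k\alpha_k^T$, which represents the *reduction subspace* in mode $k$. If $q_k\ll p_k$, the singular values of $\alpha_k$ tend to one in probability. Then $\|H_k-P_k\|=o_P(1)$, where $P_k$ is the orthogonal projection onto $\operatorname{span}\alpha_k$. We call estimators *consistent* if
$$\|\hat H_k-H_k\|_F^2=o_P(q_k),\qquad\text{respectively}\qquad\|\hat A-A\|_F^2=o_P(q).$$

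**Definition 1 (Low-degree estimators).** A *degree-$D$ estimator* is a square integrable matrix $g$ whose entries are polynomials of degree at most $D$ in $x_1,\dots,x_n$. The coefficients may be arbitrary measurable functions of $y_1,\dots,y_n$. For a target $T$, let
$$\operatorname{Corr}_D(T)^2=\sup_g\frac{(\mathbb E\langle g,T\rangle)^2}{\mathbb E\|g\|_F^2\;\mathbb E\|T\|_F^2}.$$

Equivalently, the smallest mean squared error of a degree-$D$ estimator is $(1-\operatorname{Corr}_D(T)^2)\,\mathbb E\|T\|_F^2$. The failure of polynomials of degree well above logarithmic is the customary evidence for computational hardness (Hopkins and Steurer, 2017; Schramm and Wein, 2022). Definition 1 places no computational restriction on the use of the responses.

## 4 Lower Bounds

Define
$$S_{\rm un}=q_*\sqrt{np},\qquad S_{\rm sub}=\min\{\sqrt{pq},\,S_{\rm un}\},\qquad S_{\rm mat}=\max\{q,\,S_{\rm sub}\}.$$

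### 4.1 The Reduction Subspace

**Theorem 1 (Subspace).** *In model (1), let $D\ge1$ and suppose that $\eta=4^{r+2}D^rS/S_{\rm sub}\le1/2$. Then, for every $k$,*
$$\operatorname{Corr}_D(H_k)^2\le(1+2\eta)\frac{q_k}{p_k},\qquad\operatorname{Corr}_D(A)^2\le2\eta.$$
*For estimators that do not use the responses, the first bound holds with $S_{\rm un}$ in place of $S_{\rm sub}$ in the assumption and in the definition of $\eta$.*

The constant estimator $g=I$ has squared correlation $q_k/(p_k+q_k+1)$ with $H_k$. So if $q_k\ll p_k$ and $\eta\to0$, the data do not improve on it to leading order.

The two thresholds $S_{\rm sub}$ and $S_{\rm un}$ coincide exactly when $n\le q/q_*^2$. In a balanced format this reads $n\le q^{1-2/r}$.

The proof expands cumulants into graphs, conditionally on the responses. Each graph contributes a monomial in $S/S_{\rm un}$ and $S/\sqrt{pq}$, and a count of cycles shows that no other scale appears. Counting cycles in edge-colored graphs is the basic technique of random tensor theory (Gurau, 2017). What we need in addition is the trade-off in Lemma 1.

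### 4.2 The Reduction Matrix

Knowing the subspaces leaves one unknown rotation in each mode. Finding these rotations is a second obstacle.

**Theorem 2 (Reduction matrix).** *In model (1), let $\min_kp_k\to\infty$, $D\ge1$ and $D^rS\ll q$. Then $\operatorname{Corr}_D(A)\to0$. This remains true if the coefficients of the estimators may also depend on $H_1,\dots,H_r$.*

Together, Theorems 1 and 2 give $\operatorname{Corr}_D(A)\to0$ whenever $\min_kp_k\to\infty$ and $D^rS\ll S_{\rm mat}$. In a balanced format, $S_{\rm mat}\gg S_{\rm sub}$ exactly when $np\ll q^2/d^2$.

The proof counts orthogonal invariants. This is related to the invariant bases of Kunisky et al. (2024), and to the subgraph counts used for correlated random graphs by Ding et al. (2023). We then compare the norms of a polynomial under the model and under independence. This gives an estimation bound without assuming any conjecture. A conditional transfer from detection to recovery is given by Li (2025).

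**Remark 1.** Theorem 2 also limits prediction. Let $(x_0,y_0)$ be a new observation, and let $g$ be an estimator allowed in Theorem 2. Then
$$\mathbb E\|y_0-g^Tx_0\|^2\ge q-2s\,\mathbb E\langle g,A\rangle+\mathbb E\|g\|_F^2\ge q-o(s^2q).$$
The oracle choice $g=sA$ has risk $q-(1-o(1))s^2q$, because $s^2=S/(nq)\to0$. Such predictors therefore explain a vanishing fraction of what the oracle explains, although they know the sufficient reduction subspace.

## 5 Spectral Estimation

In this section and the next, the format is balanced, $m\to\infty$ and $d\ll m$. We put $L=\log(mn)$.

### 5.1 Higher-Order Principal Components

Let the columns of $\hat U_k$ be the $d$ leading orthonormal eigenvectors of $\sum_i(\mathcal X_i)_{(k)}(\mathcal X_i)_{(k)}^T$. HOPCA estimates $H_k$ by $\hat U_k\hat U_k^T$. These are the subspaces from which the algorithm of Kapla and Bura (2025, Section 5.1) starts.

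### 5.2 Cross Moments

Split the sample into three equal parts $J,J',J''$, discarding at most two observations. For mode $k$, form
$$W=\sum_{i\in J}(\mathcal X_i)_{(k)}\otimes(\mathcal F_i)_{(k)},\qquad W'=\sum_{i\in J'}(\mathcal X_i)_{(k)}\otimes(\mathcal F_i)_{(k)}.$$
Scale the leading left singular vector of $WW'^T$ to length $\sqrt d$. Its coordinates are indexed by $[m]\times[d]$, so it defines an $m\times d$ matrix $\hat\alpha_k$. Estimate $H_k$ by the projection onto $\operatorname{span}\hat\alpha_k$. Estimate $A$ by $\hat A=\pm\hat\alpha_r\otimes\cdots\otimes\hat\alpha_1$, with the sign chosen so that $\sum_{i\in J''}x_i^T\hat Ay_i\ge0$. This is the unfolding method of Montanari and Richard (2014), applied to the cross moments of two independent subsamples.

The *combined estimator* uses cross moments directly if $n\ge d^{r-2}$. Otherwise it proceeds in three steps.

1. Run HOPCA on the first half of the sample, and use it to estimate the $H_k$.
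2. Apply the cross-moment method to the compressed predictors $\mathcal X_i\times\{\hat U_1^T,\dots,\hat U_r^T\}$ of the second half.
3. Multiply the resulting matrix on the left by $\hat U_r\otimes\cdots\otimes\hat U_1$ to estimate $A$.

The estimator runs in time polynomial in $n$ and $p$, and does not use $s$.

**Theorem 3 (Matching estimators).** *In model (1) with a balanced format, let $d\ll m$ and $n\gg L^2$.*

*(a) If $S\gg S_{\rm un}$, HOPCA is consistent for every $H_k$.*

*(b) If $S\gg L^2S_{\rm sub}$, the combined estimator is consistent for every $H_k$.*

*(c) If $S\gg L^2S_{\rm mat}$, the combined estimator is consistent for $A$.*

Part (a) is the usual analysis of HOPCA, as in Zhang and Xia (2018). We include its short proof because the rank grows.

## 6 Statistical Properties

The *constrained maximum likelihood estimator* minimizes $\sum_i\|x_i-s(a_r\otimes\cdots\otimes a_1)y_i\|^2$ over $m\times d$ matrices with $\|a_k\|\le2$. It estimates $A$ by the Kronecker product of the minimizers, and $H_k$ by the projection onto the span of the $k$th minimizer.

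**Theorem 4 (Statistical threshold).** *In model (1) with a balanced format, let $d\ll m$ and $n\to\infty$.*

*(a) If $S\gg md$, the constrained maximum likelihood estimator is consistent for $A$ and every $H_k$.*

*(b) If $S\ll md$, no estimator of $A$ or $H_k$ is consistent.*

*(c) If $S\ll\sqrt{nq\,md}$, no estimator of $H_k$ that ignores the responses is consistent.*

Since $S_{\rm sub}\ge m^{r/2-1}\cdot md$, the statistical and low-degree thresholds are polynomially apart for every $r\ge3$.

## 7 Discussion

In balanced formats with $d\ll m$ and $L^2\ll n\le q^{1-2/r}$, the starting subspaces of the GMLM algorithm already attain the low-degree threshold up to logarithmic factors. Iterations that use the responses may improve constants and accuracy. A polynomial improvement of the threshold, however, would need a method beyond the reach of low-degree polynomials. The same holds for any attempt to estimate $B$ at signals polynomially below $q$, even after the subspace has been found.

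Theorems 1 and 2 are unconditional statements about polynomials. Reading them as statements about all efficient algorithms is a heuristic, which has exceptions in other problems (Holmgren and Wein, 2021). In particular, we do not prove that the GMLM iteration, which inverts matrices, is approximated by a low-degree polynomial. Our upper bounds assume white noise and a balanced format. The exact thresholds for unequal modes, and for the multi-linear Ising model, are not determined here.

## A Proofs

We use standard bounds on the singular values of Gaussian matrices, volumetric nets, the Hanson–Wright inequality and the Davis–Kahan theorem without further comment (Vershynin, 2018).

The union of two perfect matchings is a disjoint union of cycles, where a common edge counts as a cycle of length two. The following lemma bounds the number of such cycles.

**Lemma 1.** *Let $\sigma,\pi_1,\dots,\pi_r$ be perfect matchings of $2u$ points whose union has $\kappa$ connected components. Let $\varphi_k$ be the number of cycles of $\sigma\cup\pi_k$. Suppose that $e$ edges of $\sigma$ are marked, and that each of these cycles contains an even number of marked edges. Then*
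$$\prod_kq_k^{\varphi_k}\le q^{\,u-e/2}\,q_*^{\,\kappa-u+e}.$$

*Proof.* For each $k$, at most $e/2$ cycles contain a marked edge and at most $u-e$ do not. Hence $\Delta_k=u-e/2-\varphi_k\ge0$.

Form a bipartite graph whose nodes are the $u$ edges of $\sigma$ and the $\sum_k\varphi_k$ cycles. Join each edge of $\sigma$ to the $r$ cycles that contain it. This graph has $ru$ edges and $\kappa$ components, so its cycle space has dimension $(r-1)u-\sum_k\varphi_k+\kappa$.

The marked edges and the cycles through them span a subgraph with $re$ edges and at most $e+re/2$ nodes. Its cycle space has dimension at least $(r-2)e/2$. Comparing the two dimensions gives
$$(r-1)u-\sum_k\varphi_k+\kappa\ge(r-2)e/2,\qquad\text{that is,}\qquad\sum_k\Delta_k\ge u-\kappa-e.$$
The claim follows from $\prod_kq_k^{\varphi_k}=q^{u-e/2}\prod_kq_k^{-\Delta_k}$ and $q_k\ge q_*\ge1$. ∎

**Proof of Theorem 1.** We use Theorem 2.2 of Schramm and Wein (2022), in the following form. Let a scalar $\tau$ and a vector $\mu$ have all moments, and let $z$ be an independent standard normal vector. Then every polynomial $g$ of degree at most $D$ satisfies
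$$\big(\mathbb E[\tau g(\mu+z)]\big)^2\le\mathbb E[g(\mu+z)^2]\sum_{t=0}^D\frac1{t!}\sum_{b_1,\dots,b_t}\operatorname{cum}(\tau,\mu_{b_1},\dots,\mu_{b_t})^2,\tag{2}$$
where $\operatorname{cum}$ is the joint cumulant. Their statement takes $\tau$ to be a function of $\mu$. Replacing $\tau$ by $\mathbb E[\tau\mid\mu]$ changes neither side.

Let $T$ be $H_1$ or $A$; the other modes are symmetric. Apply (2) to each entry of $T$, conditionally on the responses, with $\mu=(sAy_i)_{i\in[n]}$. Let $K_t$ be the array of conditional cumulants of one entry of $T$ and $t$ entries of $\mu$. The Cauchy–Schwarz inequality gives
$$\operatorname{Corr}_D(T)^2\;\mathbb E\|T\|_F^2\le\sum_{t=0}^D\frac{\mathbb E\|K_t\|_F^2}{t!}.\tag{3}$$
The term $t=0$ equals $q_1^2/p_1$ for $T=H_1$, and zero for $T=A$. Now let $t\ge1$.

*Step 1: expansion in the $\alpha_k$.* A joint cumulant of products of centered Gaussian variables is the sum of those terms of Wick's formula whose pairing connects all the products (Peccati and Taqqu, 2011). Each entry of $\mu$ is linear in each $\alpha_k$. The connected pairings can therefore be described as follows.

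- For $T=A$, let $V=\{0\}\cup[t]$, where $0$ stands for the target. A pairing is a tuple $\pi=(\pi_1,\dots,\pi_r)$ of perfect matchings of $V$ with connected union.
- For $T=H_1$, let $V=[t]$. The two factors $\alpha_1$ of the target must be paired with two distinct points of $V$. Summing over their common column index joins these points. A pairing is thus a tuple $\pi$ as before, together with one oriented edge of $\pi_1$.

Put $v=|V|$. If $v$ is odd, then $K_t=0$. Otherwise there are at most $v^{1+rv/2}$ pairings, and
$$K_t=\frac{s^t}{\omega}\sum_\pi\delta_\pi\otimes F_\pi,\qquad\omega=\begin{cases}p^{v/2}&T=A,\\p_1\,p^{v/2}&T=H_1.\end{cases}$$
Here $\delta_\pi$ is the product of the Kronecker deltas that identify the row indices of paired factors, so $\|\delta_\pi\|_F^2=\omega$. The array $F_\pi$ is indexed by $i_1,\dots,i_t\in[n]$. It is obtained from $\mathcal F_{i_1},\dots,\mathcal F_{i_t}$ by contracting mode $k$ along $\pi_k$. For $T=A$, the $r$ indices at the point $0$ remain free. By the triangle inequality,
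$$\mathbb E\|K_t\|_F^2\le v^{rv+2}\,\frac{s^{2t}}{\omega}\,\max_\pi\mathbb E\|F_\pi\|_F^2.\tag{4}$$

*Step 2: expansion in the responses.* Take a copy $V'$ of $V$, and extend each $\pi_k$ to $V\cup V'$ by copying it. Wick's formula gives
$$\mathbb E\|F_\pi\|_F^2=\sum_\sigma n^{\ell(\sigma)}\prod_kq_k^{\varphi_k(\sigma)}.$$
The sum is over the perfect matchings $\sigma$ of $V\cup V'$, which must contain $\{0,0'\}$ when $T=A$. There are $(2t-1)!!\le2^tt!$ of them. The exponent $\varphi_k(\sigma)$ counts the cycles of $\sigma\cup\pi_k$. The exponent $\ell(\sigma)$ counts the cycles formed on $[t]\cup[t]'$ by $\sigma$ and the matching $\{\{j,j'\}:j\in[t]\}$.

Let $e$ be the number of edges of $\sigma$ between $[t]$ and $[t]'$. A cycle counted by $\ell(\sigma)$ contains at least two edges of $\sigma$, unless its only such edge is some $\{j,j'\}$. Hence $\ell(\sigma)\le(t+e)/2$.

Mark the edges of $\sigma$ between $V$ and $V'$. There are $e$ of them for $T=H_1$, and $e+1$ for $T=A$. No edge of $\pi_k$ joins $V$ to $V'$, so every cycle of $\sigma\cup\pi_k$ contains an even number of marked edges. Since $\pi$ connects $V$, Lemma 1 applies with $u=v$ and $\kappa\le2$. Using $S=ns^2q$, we obtain
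$$\frac{s^{2t}}{\omega}\,n^{\ell(\sigma)}\prod_kq_k^{\varphi_k(\sigma)}\le w\left(\frac S{q_*\sqrt{np}}\right)^{t-e}\left(\frac S{\sqrt{pq}}\right)^{e}\le w\left(\frac S{S_{\rm sub}}\right)^t.\tag{5}$$
Here $w=q_*^2/p_1\le q_1^2/p_1$ for $T=H_1$, and $w=q_*^2\sqrt{q/p}\le q$ for $T=A$.

*Step 3: summation.* Since $v\le t+1\le\min\{2D,2^t\}$, we have $v^{rv+2}\le(2D)^{rt}2^{(r+2)t}$. So (4) and (5) give $\mathbb E\|K_t\|_F^2/t!\le w\eta^t$. We also have $\sum_{t\ge1}\eta^t\le2\eta$ and
$$\mathbb E\|H_1\|_F^2=\frac{q_1(p_1+q_1+1)}{p_1}\ge q_1,\qquad\mathbb E\|A\|_F^2=q.$$
Substituting in (3) proves both bounds.

*Step 4: estimators that ignore the responses.* Apply (2) to $T=H_1$ without conditioning. The responses are now paired as well, by a perfect matching $\sigma$ of $[t]$, and only the union of $\sigma$ and $\pi$ has to be connected. Each term of $K_t$ has the form
$$\frac{s^t}\omega\prod_kq_k^{\varphi_k}\;\delta_\pi\otimes\delta_\sigma,$$
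where $\delta_\sigma$ identifies sample indices and $\|\delta_\sigma\|_F^2=n^{t/2}$. Lemma 1 with $u=t/2$, $\kappa=1$ and $e=0$ bounds the squared norm of this term by $(q_*^2/p_1)(S/S_{\rm un})^t$. There are at most $t^{1+rt/2}(t-1)!!$ terms, and $((t-1)!!)^2\le t!$. Step 3 now applies with $S_{\rm un}$ in place of $S_{\rm sub}$. ∎

**Proof of Theorem 2.**

*Step 1: reduction to rotations.* Generate $\alpha_k$ as $a_kO_k$, where $a_k$ has the law of $\alpha_k$ and $O_k$ is an independent Haar orthogonal matrix of size $q_k$. Let $a$ and $O$ be the corresponding Kronecker products, so that $A=aO$. We allow the coefficients of $g$ to depend on all the $a_k$. These determine $H_k=a_ka_k^T$.

Let $\mathcal G$ be the event that $\|a_k\|\le3$ for all $k$. Its probability tends to one, and $\mathbb E\|A\|_F^4\le3^rq^2$. Therefore $\mathbb E[\|A\|_F^2\mathbf 1_{\mathcal G^c}]=o(q)$.

Put $c=3^r$ and $\rho=cs/\sqrt{1+c^2s^2}$. On $\mathcal G$, the predictors can be generated as
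$$w_i=\rho\,Oy_i+\sqrt{1-\rho^2}\,\tilde z_i,\qquad x_i=\frac{\sqrt{1+c^2s^2}}{c}\,a\,w_i+\xi_i,$$
with independent $\tilde z_i\sim\mathcal N(0,I_q)$ and $\xi_i\sim\mathcal N(0,I_p-c^{-2}aa^T)$. Stack the $w_i$ into $w$, the $y_i$ into $y$, and the $\xi_i$ into $\xi$. Given the $a_k$, $\xi$ and $y$, the estimator $g$ is a polynomial of degree at most $D$ in $w$.

Let $\hat O$ be the entrywise $L^2$ projection of $O$ onto such polynomials, conditionally on $y$. Given $y$, the pair $(O,w)$ is independent of the $a_k$ and $\xi$. Hence
$$\mathbb E[\langle g,A\rangle\mathbf 1_{\mathcal G}]=\mathbb E[\langle g,a\hat O\rangle\mathbf 1_{\mathcal G}].$$
Since $\|a\|\le c$ on $\mathcal G$, it suffices to prove that $\mathbb E\|\hat O\|_F^2=o(q)$.

*Step 2: counting invariants.* Let $\mathbb E_0$ denote expectation under the standard normal law on $\mathbb R^{nq}$, and let $h_t$ be the $t$th Hermite tensor. We use the following standard facts (Janson, 1997). Every polynomial $f$ satisfies
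$$f=\sum_t\frac{\langle\mathbb E_0\nabla^tf,h_t\rangle}{t!},\qquad\mathbb E_0f^2=\sum_t\frac{\|\mathbb E_0\nabla^tf\|_F^2}{t!}.$$
If $f$ has degree at most $D$, then $\mathbb E_0\|\nabla^jf\|_F^2\le D^j\,\mathbb E_0f^2$. The second moment matrix of $h_t$ under $\mathbb E_0$ is at most $t!\,I$. Finally, with $U=I_n\otimes O$,
$$\mathbb E[h_t(w)\mid y,O]=\rho^t\,U^{\otimes t}h_t(y).$$

Define $u_t=\mathbb E[h_t(w)\mid y]$ and $v_t=\mathbb E[\operatorname{vec}O\otimes h_t(w)\mid y]$. Both are fixed linear images of $h_t(y)$, and $v_0=0$. Compute the squared Frobenius norms of these two linear maps with an independent copy $O'$ of $O$, using that $O_k^TO_k'$ is again Haar distributed. This gives
$$\mathbb E\|u_t\|_F^2\le t!\,(n\rho^2)^t\prod_k\mathbb E(\operatorname{tr}O_k)^t,\qquad\mathbb E\|v_t\|_F^2\le t!\,(n\rho^2)^t\prod_k\mathbb E(\operatorname{tr}O_k)^{t+1}.$$
The moment $\mathbb E(\operatorname{tr}O_k)^j$ is the dimension of the space of orthogonally invariant tensors of order $j$. This space is spanned by the perfect matchings of $j$ points (Brauer, 1937). For $t\ge1$ and $j\in\{t,t+1\}$, there are at most $t^{t/2}$ such matchings. Consequently,
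$$\max\{\mathbb E\|u_t\|_F^2,\ \mathbb E\|v_t\|_F^2\}\le t!\,(n\rho^2t^{r/2})^t.$$

Set
$$\nu(y)^2=\sum_{t=1}^D\frac{\|v_t\|_F^2}{t!},\qquad\zeta(y)=\sum_{t=1}^{2D}\frac{(2\sqrt D)^t\|u_t\|_F}{t!}.$$
By assumption, $n\rho^2D^{1+r/2}\le9^rD^rS/q\to0$. Summing geometric series shows that $\mathbb E\nu^2\to0$ and $\mathbb E\zeta\to0$.

*Step 3: comparing norms.* Fix $y$, and let $f$ be a $q\times q$ matrix of polynomials of degree at most $D$. The Hermite expansion and the Cauchy–Schwarz inequality give
$$\mathbb E[\langle f(w),O\rangle\mid y]\le\nu(y)\,(\mathbb E_0\|f\|_F^2)^{1/2}.\tag{6}$$
By the Leibniz rule and the bound on derivatives, every entry $f_b$ of $f$ satisfies
$$\|\mathbb E_0\nabla^t(f_b^2)\|_F\le\sum_{j=0}^t\binom tjD^{j/2}D^{(t-j)/2}\,\mathbb E_0f_b^2=(2\sqrt D)^t\,\mathbb E_0f_b^2.$$
Expanding the polynomials $f_b^2$, which have degree at most $2D$, we obtain
$$\mathbb E[\|f(w)\|_F^2\mid y]\ge(1-\zeta(y))\,\mathbb E_0\|f\|_F^2.\tag{7}$$

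Take $f=\hat O$, for which the left sides of (6) and (7) are equal. If $\zeta(y)\le1/2$, then $\mathbb E[\|\hat O\|_F^2\mid y]\le2\nu(y)^2$. For all other $y$, this conditional expectation is at most $\|O\|_F^2=q$. By Markov's inequality,
$$\mathbb E\|\hat O\|_F^2\le2\,\mathbb E\nu^2+2q\,\mathbb E\zeta=o(q).\qquad∎$$

Two further lemmas prepare the proof of Theorem 3. Write $Q=d^{r-1}$.

**Lemma 2.** *For $i,j\in[n]$, let $G_i\in\mathbb R^{m_1\times m_0}$, $G_j'\in\mathbb R^{m_2\times m_0}$ and $F_i,F_j'\in\mathbb R^{d\times Q}$ be independent standard normal matrices. If $\min\{m_1,m_2\}\le m_0$, then*
$$\mathbb E\Big\|\sum_{i,j}G_iG_j'^T\otimes F_iF_j'^T\Big\|\le C\log^2(2nm_0m_1m_2d)\;n\sqrt{m_0\max\{m_1,m_2\}\,q}.$$

*Proof.* We use the iterated noncommutative Khintchine inequality (Haagerup and Pisier, 1993; Bandeira et al., 2025). It concerns a matrix that is linear in each of four independent standard normal vectors. Its expected norm is at most $C\log^2N$ times the largest norm of a flattening of its coefficient array. Here $N\ge2$ bounds all dimensions, and a flattening adjoins the index of each of the four vectors either to the row index or to the column index.

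In our case the four vectors are $G,G',F,F'$. The coefficient array is a tensor product of eight identity matrices, with the following sizes and endpoints:

| Size | $n$ | $n$ | $m_0$ | $m_1$ | $m_2$ | $Q$ | $d$ | $d$ |
|---|---|---|---|---|---|---|---|---|
| Joins | $G,F$ | $G',F'$ | $G,G'$ | $G$, row | $G'$, column | $F,F'$ | $F$, row | $F'$, column |

In a flattening, an identity contributes its size to the squared norm if both endpoints are on the same side. Otherwise it contributes one.

The first two identities contribute at most $n^2$. The next three contribute at most $\max\{m_0m_1,m_0m_2,m_1m_2\}\le m_0\max\{m_1,m_2\}$. The last three contribute at most $\max\{Qd,d^2\}=q$. ∎

**Lemma 3.** *Consider (1) with deterministic $m\times d$ matrices $\alpha_k$, where $d\le m$, whose singular values tend to one. Let $L\ge\log(mn)$, $n\gg L^2$ and $S\gg L^2\sqrt{pq}$. Then the cross-moment estimators of $A$ and of every $H_k$ are consistent.*

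*Proof.* Consider mode 1. Let $F_i$ and $Z_i$ be the unfoldings of $\mathcal F_i$ and $\mathcal Z_i$, and put $\gamma=\alpha_r\otimes\cdots\otimes\alpha_2$. Then $(\mathcal X_i)_{(1)}=s\alpha_1F_i\gamma^T+Z_i$, and
$$\mathbb EW=\mathbb EW'=\theta\,b_1b_2^T.$$
Here $b_1$ and $b_2$ are the normalized vectors of entries of $\alpha_1$ and $\gamma$, and $\theta=|J|\,s\|\alpha_1\|_F\|\gamma\|_F$ is of order $\sqrt{nS}$. The fluctuation is $W-\mathbb EW=E_Z+sE_F$, where
$$E_Z=\sum_{i\in J}Z_i\otimes F_i,\qquad E_F=(\alpha_1\otimes I)\sum_{i\in J}\big(F_i\otimes F_i-\mathbb E[F_i\otimes F_i]\big)(\gamma\otimes I)^T.$$
Define $E_Z'$ and $E_F'$ in the same way from $J'$.

We first decouple $E_F$. If $\tilde F$ is an independent copy of $F$, then
$$F\otimes F-\tilde F\otimes\tilde F=G\otimes\tilde G+\tilde G\otimes G,$$
where $G=(F+\tilde F)/\sqrt2$ and $\tilde G=(F-\tilde F)/\sqrt2$ are independent standard normal matrices. By Jensen's inequality, in the expected norm of any linear function of $E_F$ we may replace $E_F$ by $\sum_i(\alpha_1G_i\gamma^T)\otimes F_i$, with independent $G_i$, at the cost of a factor 2. The two subsamples are independent, so we may do this for each in turn.

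The expected norm of a linear function of a centered Gaussian vector is monotone in its covariance. Hence the bounded factors $\alpha_1$ and $\gamma$ cost only constants. Apply Lemma 2 with $(m_1,m_2,m_0)$ equal to $(m,m,m^{r-1})$, $(m,d,Q)$ and $(d,d,Q)$. Using $mQ\le\sqrt{pq}$, we get
$$\mathbb E\|E_ZE_Z'^T\|\le CL^2n\sqrt{pq},\qquad\mathbb E\|E_ZE_F'^T\|\le CL^2n(pq)^{1/4}\sqrt q,\qquad\mathbb E\|E_FE_F'^T\|\le CL^2nq.$$
The term $E_FE_Z'^T$ is symmetric to the second. Computing second moments gives $\mathbb E\|E_Zb_2\|\le\sqrt{nmd}$ and $\mathbb E\|E_Fb_2\|\le Cd\sqrt n$. Since $s^2=S/(nq)$, these bounds yield
$$\mathbb E\|\theta^{-2}WW'^T-b_1b_1^T\|\le C\sqrt{\frac{md}S}+C\sqrt{\frac{d^2}{nq}}+CL^2\left(\frac{\sqrt{pq}}S+\frac1n\right)\to0.$$

The leading left singular vector is therefore $\pm b_1+o_P(1)$. In every mode it follows that $\min_\pm\|\hat\alpha_k\mp\alpha_k\|_F^2=o_P(d)$.

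For any orthogonal projection $\hat P$ of rank at most $d$, we have
$$\|\hat P-P_k\|_F^2\le2\|(I-\hat P)P_k\|_F^2\le(2+o(1))\|(I-\hat P)\alpha_k\|_F^2.\tag{8}$$
This proves consistency for $H_k$.

The Kronecker product $\tilde A$ of the $\hat\alpha_k$ satisfies $\min_\pm\|\tilde A\mp A\|_F^2=o_P(q)$. Given $\tilde A$, the statistic $\sum_{i\in J''}x_i^T\tilde Ay_i$ has mean $|J''|\,s\langle\tilde A,A\rangle$ and variance at most $Cnq(1+s^2)$. The ratio of its variance to its squared mean is $O_P(1/S+1/(nq))$. So the chosen sign is correct with probability tending to one. ∎

**Proof of Theorem 3.** Condition on the $\alpha_k$, whose singular values tend to one in probability.

(a) Place the mode-1 unfoldings of the predictors side by side in an $m\times nm^{r-1}$ matrix $X=M+Z$, where $M$ is the signal and $Z$ the noise. With $F_i$ and $\gamma$ as in Lemma 3,
$$MM^T=s^2\alpha_1\Big(\sum_iF_i\gamma^T\gamma F_i^T\Big)\alpha_1^T=\frac Sd\,(P_1+o_P(1))$$
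in operator norm, because $d\ll nQ$. Moreover, $\|ZZ^T-nm^{r-1}I\|=O_P(\sqrt{np})$ and $\|MZ^T\|=O_P(\sqrt{mS/d})$. If $S\gg d\sqrt{np}$, then
$$\frac dS\,(XX^T-nm^{r-1}I)=P_1+o_P(1).$$
Hence $\|\hat U_1\hat U_1^T-P_1\|=o_P(1)$. The other modes are identical.

(b) and (c) If $n\ge d^{r-2}$, then $S_{\rm sub}=S_{\rm mat}=\sqrt{pq}$, and Lemma 3 gives both claims.

If $n<d^{r-2}$, then $S_{\rm sub}=S_{\rm un}$, and (b) follows from (a). For (c), condition also on the first half of the sample. The compressed second half follows (1) with $m=d$ and matrices $\hat U_k^T\alpha_k$, whose singular values tend to one by (a). For this format, Lemma 3 requires $S\gg L^2q$, which holds. It gives a consistent estimator of $\bigotimes_k\hat U_k^T\alpha_k$. Finally, $\|\hat U_k\hat U_k^T\alpha_k-\alpha_k\|=o_P(1)$ for every $k$, so multiplying by $\bigotimes_k\hat U_k$ gives a consistent estimator of $A$. ∎

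**Proof of Theorem 4.** (a) The true matrices satisfy the constraints with probability tending to one. On this event, $\Delta=\hat A-A$ satisfies $s\sum_i\|\Delta y_i\|^2\le2\sum_iz_i^T\Delta y_i$. Hence
$$\|\Delta\|_F^2\le\Big|\Big\langle\Delta^T\Delta,\ \frac1n\sum_iy_iy_i^T-I\Big\rangle\Big|+\frac2{ns}\Big|\Big\langle\Delta,\ \sum_iz_iy_i^T\Big\rangle\Big|.$$
The matrix $\Delta$ is a difference of two Kronecker products of $m\times d$ factors. The matrix $\Delta^T\Delta$ is a signed sum of four Kronecker products of $d\times d$ factors. All factors have operator norm at most 4.

The supremum of an $r$-linear form over a product of unit balls is at most twice its maximum over a product of $1/(2r)$-nets. These products of nets have at most $e^{Cmd}$ and $e^{Cd^2}$ points, respectively. By the Hanson–Wright inequality, the first term is
$$O_P\big((d\sqrt{nq}+d^2)/n\big)=o_P(q).$$
Given the responses, each linear form in the second term is Gaussian with variance at most $\sum_i\|y_i\|^2=O_P(nq)$. The second term is therefore
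$$O_P\big(\sqrt{nq\,md}/(ns)\big)=O_P\big(q\sqrt{md/S}\big)=o_P(q).$$

This proves consistency for $A$. Let $\hat P$ be the projection onto the span of the first fitted factor, and let $\gamma=\alpha_r\otimes\cdots\otimes\alpha_2$. Then $\|(I-\hat P)\alpha_1\|_F\|\gamma\|_F\le\|\Delta\|_F$, and (8) gives consistency for $H_1$.

(b) and (c) Let $\mathcal I$ be the mutual information between $\alpha_1$ and the data used. Let $\hat P$ be any data-dependent orthogonal projection of rank $d$. If $\hat P$ were independent of $\alpha_1$, then $m\|\hat P\alpha_1\|_F^2$ would be $\chi^2$ with $d^2$ degrees of freedom. The Donsker–Varadhan inequality thus gives
$$\frac m4\,\mathbb E\|\hat P\alpha_1\|_F^2\le\mathcal I+\frac{d^2}2\log2.$$
So $\mathbb E\|\hat P\alpha_1\|_F^2=o(d)$ whenever $\mathcal I\ll md$.

A consistent estimator would contradict this. Indeed, both $H_1$ and the rearrangement $\alpha_1\otimes(\operatorname{vec}\gamma)^T$ of $A$ are matrices $R$ of rank $d$ with the column span of $\alpha_1$. Given an estimator $\hat R$, let $\hat P$ project onto its $d$ leading left singular vectors. The Eckart–Young theorem gives $\|(I-\hat P)R\|_F\le2\|\hat R-R\|_F$. Consistency would then imply $\|\hat P\alpha_1\|_F^2/d\to1$ in probability.

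It remains to bound $\mathcal I$, which we do by comparing the law of the predictors with the standard normal law. With the responses,
$$\mathcal I\le\frac12\,\mathbb E\sum_i\|sAy_i\|^2=\frac S2,$$
which proves (b). Without them, the $x_i$ are independent $\mathcal N(0,I+s^2AA^T)$ given $A$. Since $\lambda-\log(1+\lambda)\le\lambda^2/2$ for $\lambda\ge0$,
$$\mathcal I\le\frac{ns^4}4\,\mathbb E\|A^TA\|_F^2\le\frac{3^rS^2}{4nq},$$
which proves (c). ∎
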